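# The Interaction Order of Choice Functions with Bounded Violation Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-dependent choice is often modelled by scoring an object against small parts of its context and averaging the scores, an approach known as First Evaluate Then Aggregate (FETA). We determine how large these parts must be for deterministic subset choice functions of *violation capacity* $s$. For such a function, in every task, at most $s$ other objects change the decision about a given object when removed one at a time.

For $s=1$, pairwise scores suffice. For every fixed $s\ge2$, the order needed to reproduce all choices on tasks of size $q$ is $q^{s/(s+1)}$ up to logarithmic factors, in the worst case over finite object sets that may grow with $q$. The lower bound holds even for a decision maker who attends to at most $s$ objects of the context.

If the average is replaced by the value of a zero-sum game, sub-contexts of size $(2s)^{O(s)}$ suffice, with a constant margin, for all object sets and all task sizes at once. Conversely, every game representation with bounded sub-contexts and a constant margin has bounded violation capacity.

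## 1 Introduction

A choice function receives a set of available objects, the *task*, and selects some of them. Whether an object is selected may depend on the rest of the task, its *context*. People show this kind of dependence, and so do algorithms: a point belongs to the Pareto front only if no other point dominates it.

To learn such functions, Pfannschmidt, Gupta, Haddenhorst and Hüllermeier [1] propose the FETA decomposition. It scores an object against all sub-contexts of at most $K$ objects and averages the results, which gives a model of *order* $K+1$. The approach rests on the premise that interactions can be cut off at a low order. They ask which choice functions FETA can represent, and show that the second-order model misses some.

Without assumptions no cut-off is possible, because a decision may depend on a parity of the whole context. The premise should therefore be tested on choice functions that are simple in an observable sense. A natural criterion, which [1] takes up from Rosenfeld et al. [2], is how readily decisions change when objects are removed. We say that a choice function has violation capacity at most $s$ if each decision, in each task, can be changed by at most $s$ single removals. This covers Pareto fronts, top-$k$ choice, convex hulls and limited attention.

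We prove three results for deterministic subset choice.

- **Capacity one.** The second-order model represents every choice function of capacity one, on tasks of all sizes.
- **Higher capacity.** For fixed $s\ge2$, exact representation on tasks of size $q$ takes order $q^{s/(s+1)}$, up to logarithmic factors. The upper bound holds on every finite object set. The lower bound uses an object set whose size is exponential in a power of $q$, and a rule that attends to at most $s$ context objects. Thus attending to two objects can already force order about $q^{2/3}$.
- **Minimax aggregation.** Violation capacity is bounded if and only if the choice function is represented, with a constant margin, by the value of a game on sub-contexts of bounded size. The bounds depend neither on the object set nor on the task size. The payoffs can be taken to be the choices made on small tasks.

So small sub-contexts do contain everything needed to predict these choices, but averaging cannot always extract it.

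We introduce the setting in Section 3 and construct small random sub-contexts that are hard to overturn in Section 4. These yield the minimax representation (Section 5) and the upper bound for FETA, which we match by a lower bound (Section 6).

## 2 Related Literature

Expansions of utility by interaction order go back to Batsell and Polking [3]. Seshadri et al. [4] study identification and estimation of the pairwise truncation, and Zhang et al. [5] design networks whose order can be controlled. Our question is how large the order has to be. Chierichetti et al. [6] answer a related question for random utility models on $n$ objects: tasks of size $\Theta(\sqrt n)$ are necessary and sufficient to predict all choice probabilities to a small constant error. The model of limited attention used below is based on the attention filters of Masatlioglu et al. [7].

In the language of Boolean functions, violation capacity is a one-sided sensitivity, and FETA order is a threshold degree. Huang [8] bounds degree in terms of two-sided sensitivity. His theorem does not help here, since arbitrarily many objects may change a decision when they are *added*. Gopalan et al. [9] recover a function of low sensitivity from a Hamming ball by repeated majority votes. Their argument needs only removals, and we reuse it. One-sided complexity measures are studied in [10, 11], and approximation under an average-case sensitivity bound in [12].

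Our upper bound uses Clarkson's reweighting method [13]. Its usual analysis, also for violator spaces [14], needs a small basis that determines the answer. Bounded violation capacity provides no such basis, and Section 4 supplies a substitute. We turn the algorithm into a polynomial by quantum subset finding [15–17] and the polynomial method [18].

The exponent $s/(s+1)$ is known from quantum query complexity. Aaronson and Shi [19] obtain $2/3$ for element distinctness. Belovs and Špalek [20] obtain $s/(s+1)$ for $s$-sum by the adversary method, which does not bound polynomial degree. Sherstov [21] shows that DNF formulas of constant width can have nearly linear approximate degree. All these functions have constant threshold degree, so they are easy for FETA. Our lower bound adapts Beigel's doubling argument [22] and the use of symmetrization and Markov's inequality in [23, 24].

## 3 A Model of Choice with Few Violations

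Let $\mathcal X$ be a finite set of objects. A *choice function* $c$ assigns to every non-empty $Q\subseteq\mathcal X$ a non-empty subset $c(Q)\subseteq Q$. Logarithms are to base 2, and the constant in $O_s(\cdot)$ depends only on $s$.

The decision about an object $x$ is a Boolean function of its context. For $W\subseteq\mathcal X\setminus\{x\}$, let $f_x(W)=1$ if $x\in c(W\cup\{x\})$, and $f_x(W)=0$ otherwise. For any Boolean set function $f$, define
$$
\operatorname{Piv}_f(W)=\{y\in W: f(W\setminus\{y\})\ne f(W)\},\qquad s(f)=\max_W|\operatorname{Piv}_f(W)| .
$$
We call the members of $\operatorname{Piv}_f(W)$ *pivotal*. The *violation capacity* of $c$ is $s(c)=\max_x s(f_x)$. This is a worst-case, per-object variant of the notion in [2].

> **Example 3.1 (Violation capacity).** Maximizing a ranking and selecting the Pareto front have capacity at most 1. Top-$k$ choice has capacity at most $k$. By Carathéodory's theorem, selecting the vertices of the convex hull in $\mathbb R^d$ has capacity at most $d+1$.
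>
> An *attention filter of span $s$* assigns to each $W$ a set $\Gamma(W)\subseteq W$ of at most $s$ objects, such that $\Gamma(W\setminus\{y\})=\Gamma(W)$ whenever $y\notin\Gamma(W)$. Any decision $f$ that depends only on $\Gamma(W)$ has $s(f)\le s$.
>
> Not every example is of this kind. Fix a tournament, and let $f(W)=1$ if no member of $W$ beats all the others. If there is such a winner, only the winner can be pivotal. Otherwise, each pivotal object is the only in-neighbour of some vertex. At most three vertices have in-degree at most one, so $s(f)\le3$. Yet for every $L$ there are tournaments in which any $L$ vertices are beaten by a common vertex [25]. In these, no $L$ objects settle the decision.

The FETA utility with sub-utility functions $U_0,\dots,U_K$ is
$$
U(x,Q)=U_0(x)+\sum_{k=1}^{\min\{K,|Q|-1\}}\binom{|Q|-1}{k}^{-1}\sum_{S\subseteq Q\setminus\{x\},\ |S|=k}U_k(x,S). \tag{1}
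$$
It *represents $c$ on tasks of size $q$* if, for some threshold $t$, we have $c(Q)=\{x\in Q:U(x,Q)\ge t\}$ whenever $|Q|=q$.

Let $K(s,q)$ be the least $K$ for which this is possible for every finite $\mathcal X$ and every $c$ with $s(c)\le s$. Trivially, $K(s,q)\le q-1$.

**Theorem 3.2.** *We have $K(1,q)\le1$. For every fixed $s\ge2$ and all sufficiently large $q$,*
$$
\frac1{10}\Big(\frac{q^{s}}{\log q}\Big)^{1/(s+1)}\ \le\ K(s,q)\ \le\ O_s\big(q^{s/(s+1)}\log^3q\big).
$$

The theorem is the combination of Propositions 6.1, 6.3 and 6.5. We will repeatedly use the following observation.

**Lemma 3.3.** *If $Z\subseteq W$, there is a set $T\subseteq W\setminus Z$ with $f(Z\cup T)=f(W)$ and $T\subseteq\operatorname{Piv}_f(Z\cup T)$. In particular, $|T|\le s(f)$.*

*Proof.* Take an inclusion-minimal $T\subseteq W\setminus Z$ with $f(Z\cup T)=f(W)$. ∎

## 4 Stable Sub-Contexts

Throughout this section, fix an integer $s\ge1$, a non-empty finite set $W$, and $f:2^W\to\{0,1\}$ with $s(f)\le s$. Let $\mathcal E$ be the family of non-empty subsets of $W$ of size at most $s$.

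A set $B$ *overturns* $Z$ if $f(Z\cup B)\ne f(Z)$. The *fragility* of a random set $Z\subseteq W$ is
$$
\varepsilon(Z)=\max_{E\in\mathcal E}\Pr[E\text{ overturns }Z].
$$
By Lemma 3.3, a set that overturns $Z$ contains a member of $\mathcal E$ that does. Hence, for any random $B\subseteq W$ independent of $Z$,
$$
\Pr[B\text{ overturns }Z]\le \mathbb E\big[|B|^s\big]\,\varepsilon(Z). \tag{2}
$$
Our aim is a random set whose size and fragility are both small, however large $W$ is.

### 4.1 Random Sub-Contexts

Let $\nu$ be a distribution on $\mathcal E$, and let $k>0$. Draw a Poisson($k$) number of sets independently from $\nu$. In each of them, keep every element independently with probability $\theta=1/(s+1)$. Let $Z(\nu,k)$ be the union of what is kept. The union of independent copies of $Z(\nu,k)$ and $Z(\nu,k')$ is distributed as $Z(\nu,k+k')$.

For $F\in\mathcal E$, let $N_F$ count the draws from which exactly $F$ is kept, and say that $F$ *occurs* if $N_F\ge1$. These counts are independent Poisson variables with means
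$$
\lambda_F=k\sum_{E\supseteq F}\nu_E\,\theta^{|F|}(1-\theta)^{|E\setminus F|}.
$$
Since $(1-\theta)^s\ge1/e$ and $1-\theta\ge\theta$,
$$
\sum_{G\in\mathcal E,\ G\supseteq F}\lambda_G=k\theta^{|F|}\sum_{E\supseteq F}\nu_E\le e\lambda_F,
\qquad
\lambda_F\ge k\theta^s\sum_{E\supseteq F}\nu_E . \tag{3}
$$
The $s$-th moment of a Poisson($k$) variable is at most $(k+s)^s$. Thus, for $k\ge s$,
$$
\mathbb E|Z(\nu,k)|\le sk,\qquad \mathbb E\big[|Z(\nu,k)|^s\big]\le(2sk)^s. \tag{4}
$$

Finally, let $F_1,\dots,F_p\in\mathcal E$ be pairwise disjoint with union $T$. For $Z=Z(\nu,k)$ and every family $\mathcal A$ of sets,
$$
\lambda_{F_1}\cdots\lambda_{F_p}\,\Pr[Z\cap T=\emptyset,\ Z\cup T\in\mathcal A]\le\Pr[Z\in\mathcal A]. \tag{5}
$$
Indeed, on the event on the left, all $N_{F_i}$ vanish. Raising them to 1 is an injective map on count vectors. It replaces $Z$ by $Z\cup T$ and multiplies probabilities by $\prod_i\lambda_{F_i}$.

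**Lemma 4.1.** *For all $\nu$ and $k$,*
$$
\sum_{E\in\mathcal E}\nu_E\Pr[E\text{ overturns }Z(\nu,k)]\le\frac{(2s+2)^s}{k}.
$$

*Proof.* Write $Z=Z(\nu,k)$. If $E$ overturns $Z$, Lemma 3.3 gives a non-empty $F\subseteq E\setminus Z$ with $F\subseteq\operatorname{Piv}_f(Z\cup F)$. By (3) and (5), the sum is at most
$$
\sum_{F\in\mathcal E}\frac{\lambda_F}{k\theta^s}\Pr[Z\cap F=\emptyset,\ F\subseteq\operatorname{Piv}_f(Z\cup F)]
\le\frac1{k\theta^s}\sum_{F\in\mathcal E}\Pr[F\subseteq\operatorname{Piv}_f(Z)]\le\frac{2^s}{k\theta^s}.\qquad ∎
$$

### 4.2 Reducing the Fragility

The central step shows that enlarging the sample by a constant factor squares its fragility, up to a constant. Put
$$
R=4s+2,\qquad \Lambda=(7s)^{12s}.
$$

**Lemma 4.2.** *For all $\nu$ and $k$, we have $\varepsilon(Z(\nu,Rk))\le\Lambda\,\varepsilon(Z(\nu,k))^2$.*

*Proof.* Write $Z=Z(\nu,k)$, $\varepsilon=\varepsilon(Z)$ and $r=2s$, and let $\lambda$ denote the means belonging to $Z$.

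For a Boolean function $g$, say that $T$ *completes* $Z$ for $g$ if
$$
T\cap Z=\emptyset,\qquad g(Z\cup T)=1,\qquad T\subseteq\operatorname{Piv}_g(Z\cup T).
$$
A family $\mathcal B\subseteq\mathcal E$ is a *witness* for $(g,Z)$ if it is an inclusion-minimal cover of some such $T$. Both $T$ and $\mathcal B$ may be empty. Define
$$
\omega(\mathcal B)=\prod_{G\in\mathcal B}R\lambda_G,\qquad \Lambda_1=\big(eR(r+1)\big)^r .
$$

**Claim 4.2.1.** *If $s(g)\le r$, then*
$$
\sum_{\mathcal B}\omega(\mathcal B)\Pr[\mathcal B\text{ is a witness for }(g,Z)]\le\Lambda_1\Pr[g(Z)=1].
$$

*Proof.* A minimal cover $\{G_1,\dots,G_p\}$ of $T$ yields a partition of $T$ into non-empty sets $F_i\subseteq G_i$, by assigning each element to one member that contains it. For $|T|\le r$, (3) therefore bounds the total weight $\omega$ of the minimal covers of $T$ by
$$
(eR)^r\sum_{\mathcal P}\prod_{F\in\mathcal P}\lambda_F,
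$$
where $\mathcal P$ ranges over the partitions of $T$ into members of $\mathcal E$. By (5), the sum in the claim is at most
$$
(eR)^r\sum_{(T,\mathcal P)}\Pr[g(Z)=1,\ T\subseteq\operatorname{Piv}_g(Z)].
$$
For each value of $Z$, at most $(r+1)^r$ pairs $(T,\mathcal P)$ contribute. ∎

Now fix $E\in\mathcal E$, and let $g(S)=1$ if $E$ overturns $S$. Then $\operatorname{Piv}_g(S)\subseteq\operatorname{Piv}_f(S)\cup\operatorname{Piv}_f(S\cup E)$, so $s(g)\le r$.

For $A\subseteq W$ with $|A|\le r$, put $g_A(S)=g(A\cup S)$. Again $s(g_A)\le r$. If $g_A(Z)=1$, then $A$ or $A\cup E$ overturns $Z$, and so does some member of $\mathcal E$ contained in $A\cup E$. Hence
$$
\Pr[g(Z)=1]\le\varepsilon,\qquad\Pr[g_A(Z)=1]\le2^{3s}\varepsilon. \tag{6}
$$

Realize $Z(\nu,Rk)$ as the union $Z^*$ of independent copies $Z^1,\dots,Z^R$ of $Z$, and suppose that $g(Z^*)=1$. By Lemma 3.3, each $Z^i$ is completed for $g$ by a set $T_i\subseteq Z^*\setminus Z^i$ of size at most $r$. For each element of $T_i$, choose a copy $Z^j$ containing it and draw an arc from $i$ to $j$.

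There are at most $Rr<\binom R2$ arcs. So some pair $\{i,j\}$ carries no arc, and both $T_i$ and $T_j$ lie in the union $D$ of the other $R-2$ copies.

We bound, for a fixed pair, the probability that $D$ contains completing sets for both $Z^i$ and $Z^j$. These three random sets are independent. The event requires a witness $\mathcal B$ for $(g,Z^i)$ all of whose members occur in $D$. For a fixed $\mathcal B$, they all occur with probability at most $\omega(\mathcal B)$. Conditionally on that, $D$ is distributed as $V\cup D'$, where $V=\bigcup\mathcal B$ and $D'$ is an unconditioned copy of $D$. For a witness, $|V|\le rs$.

If $T\subseteq V\cup D'$ completes $Z^j$ for $g$, then $T\setminus V\subseteq D'$ completes $Z^j$ for $g_A$, where $A=T\cap V$. In that case all members of some witness for $(g_A,Z^j)$ occur in $D'$. There are at most $(rs+1)^r$ choices of $A$. By the claim and (6), such a $T$ exists with probability at most $(rs+1)^r\Lambda_12^{3s}\varepsilon$.

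Summing over $\mathcal B$ with the claim, and then over pairs, gives
$$
\Pr[g(Z^*)=1]\le\binom R2\cdot\Lambda_1\varepsilon\cdot(rs+1)^r\Lambda_12^{3s}\varepsilon .
$$
We have $\binom R2\le5^{2s}$, $\Lambda_1\le(51s^2)^{2s}$, $rs+1\le3s^2$ and $2^{3s}\le3^{2s}$. The right-hand side is thus at most $(117045\,s^6)^{2s}\varepsilon^2\le\Lambda\varepsilon^2$. ∎

To start the squaring, we need a distribution $\nu$ for which the average bound of Lemma 4.1 holds for every $E$. Define
$$
k_j=2\Lambda(2s+2)^sR^j,\qquad \eta_j=\sum_{i\ge j}(2sk_{i+1})^s\,2^{-2^i}.
$$
These numbers depend only on $s$ and $j$, and $\eta_j\to0$ as $j\to\infty$.

**Proposition 4.3.** *There is a distribution $\nu$ such that the sets $Z_j=Z(\nu,k_j)$ satisfy, for all $j\ge0$,*
$$
\varepsilon(Z_j)\le2^{-2^j}\qquad\text{and}\qquad\Pr[f(Z_j)\ne f(W)]\le\eta_j .
$$

*Proof.* We use Nash's fixed-point map [26]. Let
$$
p_E=\Pr[E\text{ overturns }Z(\nu,k_0)],\qquad \bar p=\sum_E\nu_Ep_E,\qquad d_E=\max\{0,p_E-\bar p\}.
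$$
These are continuous in $\nu$. By Brouwer's theorem, the map $\nu\mapsto(\nu+d)/(1+\sum_Ed_E)$ has a fixed point. There $d_E=\nu_E\sum_Fd_F$ for all $E$. If the sum were positive, we would have $p_E>\bar p$ on the whole support of $\nu$, which is impossible. Hence $p_E\le\bar p$ for all $E$.

Lemma 4.1 now gives $\Lambda\varepsilon(Z_0)\le1/2$, and Lemma 4.2 gives $\Lambda\varepsilon(Z_j)\le2^{-2^j}$ by induction.

Couple the sets so that $Z_{i+1}$ is the union of $Z_i$ and an independent copy of $Z(\nu,k_{i+1}-k_i)$. By (2) and (4),
$$
\Pr[f(Z_{i+1})\ne f(Z_i)]\le(2sk_{i+1})^s2^{-2^i}.
$$
Moreover, (2) with $B=W$ shows that $\Pr[f(Z_i)\ne f(W)]\le|W|^s2^{-2^i}$, which tends to 0. Summing over $i\ge j$ completes the proof. ∎

## 5 Minimax Aggregation

Consider two players who argue for and against an object $x$. Each names at most $L$ objects of the context. A sub-utility $V(x,A,B)\in[0,1]$ evaluates the two sets, and the evaluations are aggregated by the value of the game:
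$$
U_{\mathrm{mm}}(x,Q)=\max_{\alpha}\min_{B}\ \mathbb E_{A\sim\alpha}V(x,A,B).
$$
Here $A$ and $B$ range over the subsets of $Q\setminus\{x\}$ of size at most $L$, and $\alpha$ over distributions on these subsets.

The model *represents $c$ with margin $\gamma>0$* if, on tasks of every size, $U_{\mathrm{mm}}(x,Q)\ge\frac12+\gamma$ for $x\in c(Q)$ and $U_{\mathrm{mm}}(x,Q)\le\frac12-\gamma$ for $x\in Q\setminus c(Q)$.

**Theorem 5.1.**

1. *For every $s\ge1$ there is $L=(2s)^{O(s)}$ such that every choice function with $s(c)\le s$ is represented with margin $1/4$ by $V(x,A,B)=f_x(A\cup B)$.*
2. *If $c$ is represented with margin $\gamma$ by some $V$ on sets of size at most $L$, then $s(c)\le L/(2\gamma)$.*

*Proof.* (1) Put $\zeta_i=(12sk_{i+1})^s2^{-2^i}$. Then $\zeta_{i+1}\le\zeta_i^2$. Since $\log k_0=O(s\log2s)$, there is $j=O(\log2s)$ with $\zeta_j\le1/24$. Set $L=12sk_j=(2s)^{O(s)}$.

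Let $W=Q\setminus\{x\}$ and $f=f_x$. The case $W=\emptyset$ is trivial. Otherwise, take $Z_j$ from Proposition 4.3 and fix $B\subseteq W$ with $|B|\le L$. By (2), (4) and that proposition, each of the following events has probability at most $1/12$:

- $|Z_j|>L$;
- $f(Z_j)\ne f(W)$;
- $B$ overturns $Z_j$.

Let $A=Z_j$ if $|Z_j|\le L$, and $A=\emptyset$ otherwise. Then, for every such $B$,
$$
\Pr[f(A\cup B)=f(W)]\ge3/4 .
$$
If $f(W)=1$, the maximizer uses the distribution of $A$, and the value is at least $3/4$. If $f(W)=0$, the minimizer uses it, and the value is at most $1/4$.

(2) Let $x\in c(Q)$, let $\alpha$ be optimal for $Q$, and let $y$ be pivotal. Replacing $A$ by $\emptyset$ whenever $y\in A$ gives a strategy for $Q\setminus\{y\}$. It guarantees $\frac12+\gamma-\Pr_\alpha[y\in A]$, while the value of that game is at most $\frac12-\gamma$. Thus $\Pr_\alpha[y\in A]\ge2\gamma$. Since $|A|\le L$, at most $L/(2\gamma)$ objects are pivotal.

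If $x\notin c(Q)$, apply the same argument to an optimal mixed strategy of the minimizer, which exists by the minimax theorem. ∎

Part (1) is an exact form of generalization across task sizes: the model consults $c$ only on tasks of at most $2L+1$ objects. These choices are in turn determined by tasks of at most $2s+1$ objects, because for $|W|>2s$ the value $f(W)$ is the majority of the values $f(W\setminus\{y\})$, as in [9].

## 6 The Order of First Evaluate Then Aggregate

### 6.1 Capacity One

**Proposition 6.1.** *If $s(c)\le1$, a single FETA utility with $K=1$ represents $c$ on tasks of all sizes.*

*Proof.* Let $f=f_x$, and call $f(\{y\})$ the colour of $y$. A pair of equally coloured objects has that colour as its value, since otherwise both would be pivotal. For objects of different colours, draw an arc $y\to z$ if $f(\{y,z\})$ is the colour of $y$.

If this bipartite tournament has a directed cycle, a shortest one has the form $y\to z\to y'\to z'\to y$. By the majority rule, the two triples containing $y,y'$ have the colour of $y$ as their value, and the two containing $z,z'$ have the colour of $z$. Then $\{y,y',z,z'\}$ has two pivotal objects, a contradiction.

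We may therefore list the objects as $y_1,y_2,\dots$ with all arcs pointing forward. Let $g(W)$ be the colour of the first member of $W$, and let $g(\emptyset)=f(\emptyset)$. Then $s(g)\le1$, and $g=f$ on sets of size at most 2. By the majority rule, $g=f$ everywhere.

With $n=|\mathcal X|$, take threshold 0 and
$$
U_1(x,\{y_i\})=(2f(\{y_i\})-1)\,3^{-i},\qquad U_0(x)=(2f(\emptyset)-1)\,3^{-n}/(2n).
$$
The first member of a non-empty context then determines the sign of (1). ∎

### 6.2 The Upper Bound

The distribution in Proposition 4.3 comes from a fixed-point theorem, and the game in Theorem 5.1 involves sets much larger than $s$. To reach the exponent $s/(s+1)$, we need a procedure that only searches over sets of size at most $s$.

> **Algorithm 1** (Deciding by reweighting)
>
> **Require:** a non-empty context $W$, a sample size $k$, a number of rounds $\rho$
>
> 1. Set $w(E)\gets1$ for all $E\in\mathcal E$.
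> 2. For $i=1,\dots,\rho$:
>    - let $\nu_i$ be the distribution proportional to $w$;
>    - draw $Y_i\sim Z(\nu_i,k)$;
>    - double $w(E)$ for every $E$ that overturns $Y_i$.
> 3. Return $f(Y_\tau)$ for a uniformly random $\tau\in\{1,\dots,\rho\}$.

**Lemma 6.2.** *For every $s\ge1$ there is $k$ such that, if $s(f)\le s$ and $1\le|W|<q$, Algorithm 1 with $\rho=\lceil ks\log q\rceil$ returns $f(W)$ with probability at least $3/4$.*

*Proof.* Put $\beta=(2s+2)^s/k$. By Lemma 4.1, each round multiplies the expected total weight by at most $1+\beta$. Let $h(E)$ count the rounds in which $w(E)$ is doubled. Since $|\mathcal E|\le q^s$, Jensen's inequality gives
$$
\mathbb E\,h(E)\le\log\mathbb E\,2^{h(E)}\le s\log q+\rho\log(1+\beta)\le3\beta\rho .
$$
Thus $Y=Y_\tau$ has fragility at most $3\beta$. For $k\ge s$, (4) also gives $\mathbb E[|Y|^s]\le(2sk)^s$.

Take $Z_j$ from Proposition 4.3, independently of $Y$. If neither set overturns the other, then $f(Y)=f(Y\cup Z_j)=f(Z_j)$. By (2) and (4),
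$$
\Pr[f(Y)\ne f(W)]\le3\beta(2sk_j)^s+(2sk)^s2^{-2^j}+\eta_j .
$$
Choose $k=36(2s+2)^s(2sk_j)^s$, so that the first term is $1/12$. This $k$ grows only exponentially in $j$. Hence the other two terms are at most $1/12$ each for some $j$ that depends only on $s$. ∎

We use two published facts about quantum algorithms that query a string $y\in\Sigma^N$ over a finite alphabet. They serve only to construct a polynomial.

- **Subset finding [15–17].** Let $\Pi(J,y_J)$ be a known predicate of a set $J$ of at most $s$ positions and the symbols in those positions. Whether some $J$ satisfies $\Pi$ can be decided with error at most $1/3$ using $O_s(N^{s/(s+1)})$ queries, independently of $\Sigma$.
- **Polynomial method [18].** The acceptance probability of an algorithm with $d$ queries is a sum of functions that each depend on at most $2d$ positions of $y$.

**Proposition 6.3.** *Let $s(c)\le s$ and $q\ge2$. There is a FETA utility with $K=O_s(q^{s/(s+1)}\log^3q)$ that, on tasks of size $q$, is at least $5/8$ for chosen objects and at most $3/8$ for all others.*

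*Proof.* Fix $x$, and present its context as a string $y=(y_1,\dots,y_{q-1})$. We simulate Algorithm 1 for $f_x$ with queries to $y$. In round $i$, the objects of $Y_1,\dots,Y_{i-1}$ have already been read. The weight $w(y_J)$ of the objects at positions $J$ is therefore a known function of $y_J$.

To draw from $\nu_i$, sample independent standard exponential variables $\xi_J$ for all $J$ with $1\le|J|\le s$. The minimizer of $\xi_J/w(y_J)$ has the required distribution. The minimum is one of the known numbers $\xi_J2^{-h}$ with $0\le h\le\rho$. There are at most $(\rho+1)q^s$ of them, and they are almost surely distinct. Binary search therefore finds the minimum, and with it $J$, through $O_s(\log q)$ questions of the form "is there a $J$ with $\xi_J/w(y_J)\le z$?". Each question is an instance of subset finding. We then read $y_J$.

The expected total number of draws is $k\rho$. We abort if it exceeds $16k\rho$, which has probability at most $1/16$. This leaves $O_s(\log^2q)$ questions. Answer each by a majority of $O_s(\log q)$ repetitions, so that all answers are correct with probability at least $15/16$. The simulation returns $f_x(W)$ with probability at least $5/8$. It makes $O_s(q^{s/(s+1)}\log^3q)$ queries on every string, including strings with repeated objects.

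By the polynomial method, its acceptance probability is a sum of functions of at most $K$ positions, with $K$ as stated. Averaging over all orderings of $W$ gives
$$
\sum_{S\subseteq W,\ |S|\le K}u_x(S),
$$
where the coefficients $u_x(S)$ do not depend on $W$. This is (1) with $U_0(x)=u_x(\emptyset)$ and $U_{|S|}(x,S)=\binom{q-1}{|S|}u_x(S)$. ∎

### 6.3 The Lower Bound

Sub-utilities may be arbitrarily large, and this lets FETA imitate any fixed priority list of small sub-contexts. To defeat it, we use priorities that are linear within each relevant task but cyclic across tasks. Every small context can then be overruled, and we will force the utility to grow faster than its order allows.

The growth comes from a lemma on hypergraphs. Let $I$ be a finite set, and call its $s$-element subsets *edges*. A real function of edge sets $H$ is *$K$-local* if it is a sum of functions, each depending only on the edges of $H$ inside one $K$-element subset of $I$.

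**Lemma 6.4.** *Let $2\le s\le K\le|I|\le q$, and suppose that $d=\lceil K\log q\rceil\le\binom Ks$. Let $\Phi$ be $K$-local, with $\Phi(\emptyset)>0$ and $\Phi(\{a\})\le0$ for every edge $a$. If $(|I|/K)^s>32ed$, then $|\Phi(H)|>2\Phi(\emptyset)$ for some $H$.*

*Proof.* Suppose not, and scale so that $\Phi(\emptyset)=1/2$ and $|\Phi|\le1$. Write $\Phi(H)=\sum_{H'\subseteq H}\gamma(H')$. By Möbius inversion, $|\gamma(H')|\le2^{|H'|}$. By locality, $\gamma(H')=0$ unless all edges of $H'$ lie inside one $K$-element set.

Include each edge independently with probability $p$. The expectation of $\Phi$ is
$$
\varphi(p)=\sum_{H'}\gamma(H')p^{|H'|},
$$
and $|\varphi|\le1$ on $[0,1]$. With $N=\binom Ks$, the coefficient of $p^j$ has absolute value at most $q^K\binom Nj2^j\le q^K(2eN/j)^j$ for $j\ge1$.

Put $p_0=d/(4eN)\le1$. On $[0,p_0]$, the terms of degree above $d$ contribute at most $q^K\sum_{j>d}2^{-j}\le1$. The truncation of $\varphi$ to degree $d$ is thus bounded by 2 on that interval. Markov's inequality for derivatives of polynomials gives
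$$
|\varphi'(0)|\le4d^2/p_0=16edN .
$$
On the other hand,
$$
\varphi'(0)=\sum_a\big(\Phi(\{a\})-\Phi(\emptyset)\big)\le-\tfrac12\tbinom{|I|}s .
$$
Therefore $(|I|/K)^s\le\binom{|I|}s/\binom Ks\le32ed$, a contradiction. ∎

**Proposition 6.5.** *Fix $s\ge2$, let $q$ be sufficiently large, and put*
$$
K=\Big\lfloor\tfrac1{10}(q^s/\log q)^{1/(s+1)}\Big\rfloor .
$$
*There is a choice function on a finite object set that no FETA utility with sub-utilities $U_0,\dots,U_K$ represents on tasks of size $q$. Each of its decisions depends only on an attention filter of span $s$. In particular, its violation capacity is at most $s$.*

*Proof.* Put $b=\lceil q/2\rceil$ and $d=\lceil K\log q\rceil$. For large $q$, we have $s\le K$, $d\le\binom Ks$ and $b+2K\le q-1$. Moreover,
$$
(b/K)^s\ge10\cdot5^s\,K\log q>32ed .
$$
So the numerical conditions of Lemma 6.4 hold whenever $b\le|I|\le q$.

*Labels.* A *label* is a vector in $\mathbb Z_4^K$. For distinct labels $v,v'$, let $\ell$ be the first coordinate in which they differ. We say that $v$ *beats* $v'$ if $v_\ell=v'_\ell+1$, and that they *clash* if $v_\ell=v'_\ell+2$. In a clash-free set, labels with a common prefix continue with at most two digits, and these are adjacent. Such a set is therefore linearly ordered by "beats".

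**Claim 6.5.1.** *For every clash-free set of at most $K$ labels, there is a label that beats all of them.*

*Proof.* The empty case is trivial. Otherwise let $v$ be the top label. There are at most $K-1$ others, so there is a coordinate $\ell$ at which none of them first differs from $v$. Add 1 to $v_\ell$. A label that first differs from $v$ before $\ell$ is still beaten at that coordinate. Every other label, including $v$, is beaten at coordinate $\ell$. ∎

*The choice function.* Let $m=\lceil2K\log(2q)\rceil+2$. The objects are $x$, $q-1$ fillers, and all triples $(v,i,\sigma)$, where

- $v$ is a label;
- $i\in[q]=\{1,\dots,q\}$ is a position;
- $\sigma$ maps the $s$-element subsets of $[q]$ to $\mathbb Z_m$.

A *reason* is a set of $s$ triples with a common label and distinct positions. If its positions form the set $a$, its *level* is the sum of the $s$ values $\sigma(a)$ modulo $m$, read as a number in $\{0,\dots,m-1\}$.

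Fix an ordering of all sets of objects, and define $\Gamma(W)$ as follows.

1. If $W$ contains two triples whose labels clash, take the first such pair.
2. Otherwise, if $W$ contains reasons, keep those with the top label, then those of highest level, and take the first.
3. Otherwise, take $\emptyset$.

Removing an object outside $\Gamma(W)$ leaves $\Gamma(W)$ unchanged, so $\Gamma$ is an attention filter of span $s$. The choice function always selects all objects other than $x$. It selects $x$ unless $\Gamma(Q\setminus\{x\})$ is a reason of odd level.

*A bound on the utility.* Suppose that (1) represents this function on tasks of size $q$. By finiteness, we may lower the threshold $t$ slightly so that no utility equals it.

For a set $W$ of at most $q-1$ triples, complete $W\cup\{x\}$ to a task of size $q$ with a uniformly random set of fillers. Let $P(W)$ be the expected value of $U(x,\cdot)-t$ on that task. The probability that $j$ given fillers are used is a polynomial of degree $j$ in $|W|$. Consequently, $P$ has the form
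$$
P(W)=\sum_{S\subseteq W,\ |S|\le K}u(S).
$$
It is negative if $\Gamma(W)$ is a reason of odd level, and positive otherwise.

Let $T$ maximize $|P|$ among clash-free sets of at most $K$ triples, and put $M=|P(T)|>0$. Möbius inversion gives $|u(S)|\le2^{|S|}M$ for clash-free $S$ with $|S|\le K$. Hence
$$
|P(W)|\le(2q)^KM\qquad\text{for every clash-free }W\text{ with }|W|\le q-1. \tag{7}
$$

*Overruling $T$.* By the claim, some label $v$ beats all labels in $T$. Let $h$ assign a level to every $s$-element set $a\subseteq[q]$. We encode $h$ in random triples $y_i=(v,i,\sigma_i)$ by additive secret sharing. Independently for each $a$, choose $(\sigma_i(a))_{i\in a}$ uniformly subject to having sum $h(a)$, and put $\sigma_i(a)=0$ for $i\notin a$.

Any proper subset of the shares of $a$ is uniform. So, for $J\subseteq[q]$, the distribution of $(y_i)_{i\in J}$ depends only on the levels $h(a)$ with $a\subseteq J$.

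For $I\subseteq[q]$ with $|I|\le b+K$, define
$$
\Psi_I(h)=\mathbb E\,P\big(T\cup\{y_i:i\in I\}\big).
$$
These functions have three properties.

- (a) $\Psi_I$ is a sum of functions that each depend only on the levels inside a set of at most $K$ positions.
- (b) By (7), $|\Psi_I(h)|\le(2q)^KM$.
- (c) If $|I|\ge s$, the sign of $\Psi_I(h)$ is $(-1)^j$, where $j=\max_{a\subseteq I}h(a)$.

Let $h_0$ be identically zero, and let $\pi(z)$ be the average of $\Psi_I(h_0)$ over the sets $I$ of size $z$. This is a polynomial in $z$ of degree at most $K$, with $|\pi(0)|=M$. Newton's formula, with $\Delta$ the forward difference, gives
$$
M=\Big|\sum_{j=0}^K\binom{-b}{j}\Delta^j\pi(b)\Big|
\le\sum_{j=0}^K(2b)^j\max_{0\le i\le K}|\pi(b+i)|
\le(2q)^K\max_{0\le i\le K}|\pi(b+i)| .
$$
We can thus fix $I$ with $b\le|I|\le b+K$ and $|\Psi_I(h_0)|\ge(2q)^{-K}M$.

*Doubling.* Suppose that $h_j$ has maximum level $j<m-1$ on the edges in $I$. For a set $H$ of such edges, let $h_j^H$ arise by setting their levels to $j+1$, and put
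$$
\Phi(H)=(-1)^j\,\Psi_I(h_j^H).
$$
By (a), $\Phi$ is $K$-local. By (c), it is positive at $\emptyset$ and negative elsewhere. Lemma 6.4 yields a set $H$, necessarily non-empty, with $|\Phi(H)|>2\Phi(\emptyset)$. Then $h_{j+1}=h_j^H$ has maximum level $j+1$, and $|\Psi_I(h_{j+1})|>2|\Psi_I(h_j)|$.

After $m-1$ steps,
$$
|\Psi_I(h_{m-1})|>2^{m-1}(2q)^{-K}M>(2q)^KM,
$$
which contradicts (b). ∎

This completes the proof of Theorem 3.2. For singleton choice, where the prediction is the unique maximizer of the utility, the same arguments leave a gap of one unit of capacity.

**Corollary 6.6.** *Fix $s\ge3$. To represent all singleton choice functions of capacity at most $s$, on all finite object sets, by maximizing (1) on tasks of size $q$, the least sufficient $K$ lies between $q^{(s-1)/s}$ and $q^{s/(s+1)}$, up to logarithmic factors.*

*Proof.* The upper bound is Proposition 6.3. For the lower bound, take the construction of Proposition 6.5 for span $s-1$ and size $q-1$, and add an object $x'$. If both $x$ and $x'$ are present, choose $x$ when the construction selects it, and $x'$ otherwise. On all other tasks, maximize a fixed ranking that starts with $x,x'$.

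This function has capacity at most $s$. On tasks of size $q$ containing both objects, $U(x,Q)-U(x',Q)$ is a sum of terms that each involve at most $K$ of the remaining objects. The preceding proof applies to this difference. ∎

## 7 Conclusion and Future Work

For deterministic choice functions of bounded violation capacity, evaluating an object in sub-contexts of bounded size loses no information. Minimax aggregation recovers every decision from those evaluations, and its constant-margin representations characterize the class. Averaging succeeds with pairs at capacity one. At every fixed higher capacity $s$, its worst-case order for subset choice on tasks of size $q$ is $q^{s/(s+1)}$, up to logarithmic factors.

The lower bound concerns exact representation on a large, specially constructed object set. It does not preclude accurate low-order models under a particular task distribution. Three questions remain open here:

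- Can the sub-context size $(2s)^{O(s)}$ be made polynomial in $s$?
- What is the exact exponent for singleton choice?
- Can the minimax model be fitted efficiently from choices observed only on large tasks?
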